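# Eigenvalue braid, Burau matrices, and Alexander polynomial of the non-Hermitian matrix-valued Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the $N\times N$ non-Hermitian matrix-valued Brownian motion move in the plane without colliding, so their world lines up to time $t$ form a braid. We compute how fast this braid becomes entangled, for fixed $N\ge3$ and any initial matrix with simple spectrum. Let $0<a\le 1/2$ with $Na\notin\mathbb Z$. For the reduced Burau matrix at $e^{2\pi ia}$, the product of the singular values exceeding one is almost surely $t^{\chi+o(1)}$, where $\chi=\frac12\sum_{n\ge1}(Na-n)_+$. The growth is driven by the eigenvector-overlaps, and it is evaluated through the moments of a negative power of the Fuglede–Kadison determinant. The following consequences hold in probability. For irrational $a$, the Alexander polynomial of the closed braid at $e^{2\pi ia}$ has the same exponent. For odd $N$, the determinant of this link is $t^{(N-1)^2/16+o(1)}$. The two-variable Alexander polynomial of the closed braid with its axis has Mahler measure $t^{(N-1)(N-2)/48+o(1)}$. The topological entropy of the braid is at least $(\frac{N-2}4-o(1))\log t$, which is sharp for $N=3$.

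## 1 Introduction and Results

In Hermitian random matrix dynamics the eigenvalues follow the Dyson Brownian motion (BM) [Dys62]. They stay on the real line and keep their order, so their world lines have no topology. In the dynamical version of the complex Ginibre ensemble the eigenvalues move in the plane, with speeds set by the overlaps of the eigenvectors [BD20, BCH24, GW18, Yab20].

Esaki, Katori and Yabuoku [EKY23] derived stochastic differential equations (SDEs) for these overlaps and for the regularized Fuglede–Kadison (FK) determinant. They label the eigenvalues by their lexicographic order at time zero, and remark that this order is not preserved. When the order changes, one eigenvalue passes above or below another, and the record of these crossings is a braid.

In the present paper we ask *how fast this braid becomes entangled*. Although the SDEs for the eigenvalues are not closed, several standard measures of entanglement turn out to have exact growth exponents at every finite $N$.

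### 1.1 The eigenvalue process and its braid

Let $N\ge3$. Let $(M(t))_{t\ge0}$ be an $N\times N$ matrix whose entries are independent complex BMs with $d\langle M_{jk},\overline{M_{jk}}\rangle_t=dt/N$. Unless otherwise stated, $M(0)$ is deterministic and has simple spectrum.

We label the initial eigenvalues lexicographically, first by real part and then by imaginary part. The eigenvalue process $\Lambda(t)=(\Lambda_j(t))_{j=1}^N$ almost surely (a.s.) stays in
$$\mathcal C_N:=\{\lambda\in\mathbb C^N:\lambda_j\ne\lambda_k\text{ for }j\ne k\}.$$
It is a local martingale with
$$d\langle\Lambda_j,\Lambda_k\rangle_t=0,\qquad d\langle\Lambda_j,\overline{\Lambda_k}\rangle_t=\frac{\mathcal O_{jk}(t)}N\,dt \tag{1.1}$$
[BD20, EKY23]. Here $\mathcal O_{jk}=(L_j,L_k)(R_j,R_k)$ is the eigenvector-overlap matrix of the bi-orthogonal left and right eigenvectors. It is positive semidefinite.

For $\lambda\in\mathcal C_N$, let $\gamma_\lambda$ be the straight path which moves the lexicographically $k$-th point of $\lambda$ to the integer $k$, for each $k$. It stays in $\mathcal C_N$, because the configurations with a given order form a convex cone.

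**Definition 1.1.** The *eigenvalue braid* $\beta(t)$ is the element of the braid group $B_N$ traced by $\gamma_{\Lambda(0)}^{-1}$, then $(\Lambda(s))_{0\le s\le t}$, then $\gamma_{\Lambda(t)}$.

The simplest invariants of this braid are the mutual windings. They remain random on the scale $\log t$, as do the windings of planar BM [PY86].

**Proposition 1.2.** *Let $\theta_{jk}(t)$ be the increment over $[0,t]$ of the continuous argument of $\Lambda_j-\Lambda_k$. As $t\to\infty$, the variables $2\theta_{jk}(t)/\log t$, $j<k$, converge jointly in law to independent standard Cauchy variables.*

(The proof is given in Section 4.5.) The non-abelian invariants considered next are deterministic on this scale.

### 1.2 Growth of the Burau and Gassner matrices

Give the $j$-th eigenvalue a weight $\alpha_j\in(0,1)$, and assume throughout that
$$A:=\alpha_1+\dots+\alpha_N\notin\mathbb Z. \tag{1.2}$$
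Put $p:=\lfloor A\rfloor$, $\kappa_{jk}:=(\alpha_j+\alpha_k-1)_+$ and $u_\lambda(z):=\prod_j(z-\lambda_j)^{-\alpha_j}$.

Let $V_\lambda$ be the first de Rham cohomology of the multivalued forms on $\mathbb C\setminus\{\lambda_1,\dots,\lambda_N\}$ which have the monodromy of $u_\lambda$. We use the following facts from Deligne and Mostow [DM86, Sects. 2 and 3].

* **(H1)** The spaces $V_\lambda$ form a flat bundle of rank $N-1$ over $\mathcal C_N$. Parallel transport preserves a Hermitian form $h$ of signature $(p,N-1-p)$.
* **(H2)** The classes $\omega_n:=[z^{n-1}u_\lambda dz]$, $1\le n\le p$, are holomorphic sections. With $m(dz)$ the Lebesgue measure,
$$h(\omega_\ell,\omega_n)=G_{\ell n}(\lambda):=\int_{\mathbb C}z^{\ell-1}\bar z^{\,n-1}|u_\lambda(z)|^2\,m(dz).$$

Fix a basis of $V_\lambda$ at each permutation of $(1,\dots,N)$. Let $\mathsf B_\alpha(t)$ be the matrix of the transport along the path of Definition 1.1. This is the reduced *Gassner matrix* of $\beta(t)$.

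If all weights equal $a$, it is the reduced *Burau matrix* $\mathrm{Bur}_q(\beta(t))$ at $q=e^{2\pi ia}$ [KT08, Chap. 3], [McM13]. Conventions differ by a change of basis, transposition, inversion and complex conjugation. By (H1), these operations preserve the moduli of the eigenvalues and change the singular values by bounded factors, so they do not affect our statements.

For a matrix $\mathsf b$ with singular values $s_i$, put
$$\mathcal N(\mathsf b):=\prod_i\max(1,s_i).$$
This is the operator norm of $\mathsf b$ on the exterior algebra, so it is submultiplicative. The first main result is the following.

**Theorem 1.3.** *Assume (1.2), and put*
$$\chi(\alpha):=\frac12\sum_{n\ge1}(A-n)_+-\frac12\sum_{j<k}(\alpha_j+\alpha_k-1)_+. \tag{1.3}$$
*Then*
$$\log\mathcal N(\mathsf B_\alpha(t))=\chi(\alpha)\log t+r(t),$$
*where, as $t\to\infty$, $\mathbb E[r(t)]=O(1)$, $\mathbb E[r(t)^2]=O(\log t)$, and $r(t)=o((\log t)^{1/2+\varepsilon})$ a.s. for every $\varepsilon>0$.*

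(The proof is given in Section 4.2.) For equal weights $a\le1/2$, the exponent is
$$\chi_N(a):=\frac12\sum_{n\ge1}(Na-n)_+.$$

### 1.3 Eigenvector-overlaps and moments of the FK determinant

The classes $\omega_1,\dots,\omega_p$ span a maximal positive subspace of $V_\lambda$. Changing the sign of $h$ on its orthogonal complement defines the *Hodge norm*. For a transport whose singular values exceeding one, in the Hodge norms, are $e^{\sigma_i}$, put
$$D:=\sum_i\log\cosh\sigma_i .$$
We write $D(s,t)$ for this quantity along the eigenvalue path from time $s$ to time $t$. We also define the potential
$$K(\lambda):=-\frac12\log\det G(\lambda)-\sum_{j<k}\kappa_{jk}\log|\lambda_j-\lambda_k|. \tag{1.4}$$
For equal weights $a\le1/2$ the second term vanishes. Then $G(\Lambda(t))$ is the matrix of moments of $\Delta(M(t)-zI)^{-2a}$, where $\Delta(\mathsf m)=|\det\mathsf m|$ is the FK determinant in the normalization of [EKY23].

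A change of variables gives
$$K(c\lambda)=K(\lambda)+2\chi(\alpha)\log c,\qquad c>0. \tag{1.5}$$

**Theorem 1.4.** *Assume (1.2). The process*
$$J(t):=\frac1N\int_0^t\sum_{j,k}\mathcal O_{jk}(s)\,\frac{\partial^2K}{\partial\lambda_j\partial\overline{\lambda_k}}(\Lambda(s))\,ds$$
*is nondecreasing, and*
$$D(0,t)=\mathcal M^D(t)+J(t),\qquad K(\Lambda(t))-K(\Lambda(0))=\mathcal M^K(t)+J(t), \tag{1.6}$$
*where $\mathcal M^D$ and $\mathcal M^K$ are martingales with second moments $O(\log(2+t))$. If instead $M(0)$ is the null matrix and the weights are equal, then*
$$\mathbb E[D(s,t)]=\chi(\alpha)\log(t/s)\quad\text{for all }0<s<t. \tag{1.7}$$

(The proof is given in Section 4.1.)

**Remark 1.** The idea of computing a sum of Lyapunov exponents from the curvature of a Hodge bundle is due to Kontsevich [Kon97] and Forni [Fni02]. It was developed for cyclic covers in [EKZ11], for ball quotients in [KM16], and for BM on compact Kähler manifolds in [DD19]. Lemma 2.1 below is a form of their computation.

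The new point here is the control of near collisions, where the Hodge structure degenerates. Adding a multiple of $\log|\lambda_j-\lambda_k|$ to $K$ leaves $J$ unchanged but changes the constant in (1.5). The exponent is therefore determined only once $\mathcal M^K$ is known to be a true martingale.

### 1.4 Alexander polynomial and topological entropy

Joining the two ends of $\beta(t)$ gives a link. Up to a factor $\pm q^k$, its *Alexander polynomial* is [KT08, Chap. 3]
$$\mathrm{Alex}_t(q)=\frac{1-q}{1-q^N}\det\bigl(I-\mathrm{Bur}_q(\beta(t))\bigr). \tag{1.8}$$
The integer $|\mathrm{Alex}_t(-1)|$ is the *determinant* of the link. When nonzero, it is the order of the first homology of the double branched cover.

The link together with its axis has the two-variable Alexander polynomial $\det(I-x\,\mathrm{Bur}_q(\beta(t)))$ [Mor99]. Its logarithmic *Mahler measure* is
$$\mathfrak m(t):=\int_0^1\!\!\int_0^1\log\bigl|\det\bigl(I-e^{2\pi i\theta}\,\mathrm{Bur}_{e^{2\pi ia}}(\beta(t))\bigr)\bigr|\,d\theta\,da .$$

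We call $a\in(0,1/2]$ *admissible* if $a$ is irrational, or if $a=1/2$ and $N$ is odd. The second main result is the following.

**Theorem 1.5.** (i) *If $a$ is admissible, then*
$$\frac{\log|\mathrm{Alex}_t(e^{2\pi ia})|-\chi_N(a)\log t}{\sqrt{\log t}}$$
*is bounded in probability as $t\to\infty$. In particular, for odd $N$,*
$$\frac{\log|\mathrm{Alex}_t(-1)|}{\log t}\longrightarrow\frac{(N-1)^2}{16}\quad\text{in probability.}$$

(ii) *For every $N\ge3$,*
$$\frac{\mathfrak m(t)}{\log t}\longrightarrow\frac{(N-1)(N-2)}{48}\quad\text{in }L^1.$$

(The proof is given in Section 4.3.) Let $\mathrm{ent}(\beta)$ be the infimum of the topological entropies of the disc homeomorphisms representing a braid $\beta$.

**Theorem 1.6.** *For every $\varepsilon>0$,*
$$\mathbb P\Bigl(\mathrm{ent}(\beta(t))\ge\Bigl(\frac{N-2}4-\varepsilon\Bigr)\log t\Bigr)\longrightarrow1\quad\text{as }t\to\infty.$$
*For $N=3$, $\mathrm{ent}(\beta(t))/\log t\to1/4$ in probability.*

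(The proof is given in Section 4.4.)

**Remark 2.** The braid of three independent planar BMs was studied by conformal mapping in [NV05]. Our proofs of Theorems 1.3 and 1.4 apply unchanged to diagonal matrices, that is, to $N$ independent planar BMs, with $\mathcal O=I$. So, despite their repulsion, the eigenvalues have the same exponents (1.3) as free particles.

For random positive words in $B_3$, the Alexander polynomial is related to a Lyapunov exponent of the Burau representation in [DT24]. For the permutations of eigenvalues in random matrix pencils, see [GSZ18]. We are not aware of an earlier exact exponent for Brownian braids with general $N$.

The paper is organized as follows. Section 2 contains deterministic estimates, and Section 3 contains estimates for the eigenvalue process. The results above are proved in Section 4. Future problems are listed in Section 5.

## 2 Preliminaries

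If $p=0$, all transports are isometries and $D=K=\chi=0$, so Theorems 1.3 and 1.4 are trivial. We assume $p\ge1$ in Sections 2.1 and 2.2.

### 2.1 The period matrix

Fix $\lambda^0\in\mathcal C_N$. Regard the quantity $D$ for transports starting at $\lambda^0$ as a function on the universal cover of $\mathcal C_N$. For $v\in\mathbb C^N$, write $\partial_v=\sum_jv_j\,\partial/\partial\lambda_j$.

**Lemma 2.1.** *In the Hodge norms the following hold.*

(i) *A transport and its inverse have the same singular values, and $D\le\log\mathcal N\le D+p\log2$.*

(ii) *$D-K$ is pluriharmonic, and $|\partial_vD|^2\le\frac p2\,\partial_v\overline\partial_vD$.*

(iii) *Suppose that a path in $\mathcal C_N$ is the image, under a holomorphic map, of a path of hyperbolic length $l$ in a plane domain. (The metric of the unit disc is $|d\zeta|/(1-|\zeta|^2)$.) Then its transport has norm at most $e^l$. Transport along a dilation is an isometry.*

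*Proof.* Identify $V_{\lambda^0}$ with $\mathbb C^p\oplus\mathbb C^{N-1-p}$ by orthonormal bases of its positive and negative parts. Transport $\omega_1,\dots,\omega_p$ back to $\lambda^0$. They become the columns of a holomorphic block matrix $\binom{P_1}{P_2}$, and $P_1^\dagger P_1-P_2^\dagger P_2=G^{\rm t}>0$. Hence $P_1$ is invertible, and $Z:=P_2P_1^{-1}$ is holomorphic with $\|Z\|<1$. The positive subspace at $\lambda$ is the graph of $Z$.

(i) Write the nonzero singular values of $Z$ as $\tanh\sigma_i$. In bases of singular vectors, the Hodge norm at $\lambda$ is $x\mapsto\|\mathsf g^{-1}x\|$, where $\mathsf g$ is the direct sum of an identity and the blocks
$$\begin{pmatrix}\cosh\sigma_i&\sinh\sigma_i\\ \sinh\sigma_i&\cosh\sigma_i\end{pmatrix}.$$
The singular values of the transport are therefore $e^{\pm\sigma_i}$ and ones. This proves (i).

(ii) By (i) and the formula for $G$,
$$D=-\tfrac12\log\det(I-Z^\dagger Z)=\log|\det P_1|-\tfrac12\log\det G.$$
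Since $\det P_1$ has no zeros, $D-K$ is pluriharmonic. Put $Y=(I-ZZ^\dagger)^{-1/2}(\partial_vZ)(I-Z^\dagger Z)^{-1/2}$. Differentiation gives
$$\partial_vD=\tfrac12\mathrm{Tr}(Z^\dagger Y),\qquad\partial_v\overline\partial_vD=\tfrac12\mathrm{Tr}(Y^\dagger Y).$$
The inequality follows from the Cauchy–Schwarz inequality and $\mathrm{Tr}(Z^\dagger Z)\le p$.

(iii) On a holomorphic disc centered at $\lambda^0$, the Schwarz lemma gives $\|Z(\zeta)\|\le|\zeta|$. Thus $\max_i\sigma_i\le\operatorname{artanh}|\zeta|$. Apply this to the universal cover of the domain. Along $\zeta\mapsto e^\zeta\lambda^0$, the matrix $Z$ is entire and bounded, so it vanishes identically. ∎

### 2.2 Estimates near collisions

Let $\delta_1\le\delta_2$ be the two smallest of the $\binom N2$ distances $|\lambda_j-\lambda_k|$. Put
$$R:=2+\max_j|\lambda_j|+\frac1{\delta_2},\qquad W(\lambda):=\log R+\log\log\Bigl(e+\frac1{\delta_1}\Bigr).$$
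It is essential below that $\delta_1$ enters only through an iterated logarithm. For $1\le k\le p$, define $K_k$ by (1.4) with $G$ replaced by its upper left $k\times k$ block. Thus $K_p=K$.

**Lemma 2.2.** *We have $|K_k(\lambda)|\le CW(\lambda)+C\log\frac1{A-p}$ with $C=C(N,\alpha)$. If all $\alpha_j\le1/2$, then $C$ depends only on $N$.*

*Proof.* Suppose that $\{1,2\}$ is a closest pair, and put $\kappa=\kappa_{12}$. The determinants do not change if $z^{n-1}$ is replaced by $e_n=(z-\lambda_1)^{n-1}$.

We first bound $\int|e_nu_\lambda|^2\,m(dz)$ from above, in three regions.

* On $|z-\lambda_1|\le\delta_2/2$, the factors with $j\ge3$ are at most $R^C$. Integrating the remaining factors gives at most $R^C\delta_1^{-2\kappa}\log(e+1/\delta_1)$ for $n=1$, and at most $R^C$ for $n\ge2$.
* On the rest of $|z|\le2R$, at most one distance $|z-\lambda_j|$ is less than $\delta_2/2$. The contribution is at most $R^C$.
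* On $|z|>2R$, the contribution is at most $R^C/(A-p)$.

For a lower bound, let $f=\sum_{n\le k}f_ne_n$. Integration over the discs of radii $1$ and $\delta_1$ about $\lambda_1$, on which the $e_n$ are orthogonal, gives
$$\int|fu_\lambda|^2\,m(dz)\ge R^{-C}\Bigl(\delta_1^{-2\kappa}|f_1|^2+\sum_{n\ge2}|f_n|^2\Bigr).$$
Together with Hadamard's inequality, these bounds yield
$$R^{-C}\le\delta_1^{2\kappa}\det(G_{\ell n})_{\ell,n\le k}\le R^C(A-p)^{-k}\log(e+1/\delta_1).$$
For every other pair, $\bigl|\log|\lambda_j-\lambda_l|\bigr|\le\log2R$. The bound follows. If all $\alpha_j\le1/2$, the local singularities are dominated by those for $\alpha_j=1/2$, so the constants are uniform. ∎

**Lemma 2.3.** *The transport along $\gamma_\lambda$ has Hodge norm at most $e^{CW(\lambda)}$, with $C=C(N)$. This norm is unchanged when $\lambda$ is multiplied by a positive number.*

*Proof.* Relabel so that $\lambda$ is ordered, and put $\lambda^*=(1,\dots,N)$. All paths from $\lambda$ to $\lambda^*$ in the convex cone of ordered configurations have the same transport. With Lemma 2.1 (iii), this proves the second assertion.

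For the first assertion, follow $\lambda+s\lambda^*$ for $0\le s\le4R$, dilate by $1/(4R)$, and then go straight to $\lambda^*$. The last piece has bounded length in the holomorphic disc $\lambda^*+\zeta\lambda/(2R)$, $|\zeta|<1$.

For the first piece, let $s$ be complex. Collisions occur only at $s_{jk}=-(\lambda_k-\lambda_j)/(k-j)$, and $\mathrm{Re}\,s_{jk}\le0$. Put $\varrho=\delta_2/(4N)$. In the right half-plane, the segment $[\varrho/2,4R]$ has length $\frac12\log(8R/\varrho)\le C\log R$.

It remains to treat $[0,\varrho/2]$. Let $s_*$ be the collision point of a closest pair. Then $|s_*|\ge\delta_1/N$, and the other collision points have modulus at least $4\varrho$. If $|s_*|\ge\varrho$, the segment has bounded length in the disc $|s|<\varrho$.

Otherwise we use the punctured disc $0<|s-s_*|<3\varrho$. For $s\ge0$ we have $(s+|s_*|)/\sqrt2\le|s-s_*|\le s+|s_*|$. The length is therefore
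$$\int_0^{\varrho/2}\frac{ds}{2|s-s_*|\log(3\varrho/|s-s_*|)}\le1+\log\log\frac{3\varrho}{|s_*|}\le CW(\lambda).$$
Lemma 2.1 (iii) completes the proof. ∎

### 2.3 Traces on a finite set of braids

Let $a$ be admissible and $q=e^{2\pi ia}$. Let $\rho$ be either $\mathrm{Bur}_q$ or its action on the whole exterior algebra. Let $\mathfrak A$ be the linear span of $\rho(B_N)$.

**Lemma 2.4.** *For every $\eta>0$ there are $c>0$ and a finitely supported probability measure $\mu$ on $B_N$ such that*
$$\mu\{\xi:|\mathrm{Tr}(\mathsf x\rho(\xi))|<c\|\mathsf x\|\}\le\eta\quad\text{for all }\mathsf x\in\mathfrak A.$$

*Proof.* Since $q^N\ne1$, the representation $\mathrm{Bur}_q$ is irreducible [Fmk96]. By Chevalley's theorem, tensor products of finite-dimensional semisimple complex representations of a group are semisimple. Hence $\mathfrak A$ is a semisimple algebra, and the form $\mathrm{Tr}(\mathsf x\mathsf y)$ is nondegenerate on it.

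Let $b_i$ be an Artin generator. Then $\mathrm{Bur}_q(b_i)=I+\mathsf r_i$, where $\mathsf r_i$ has rank one and trace $-1-q$. Thus $\mathrm{Bur}_q(b_i^n)=I+y_n\mathsf r_i$, with $y_n=(1-(-q)^n)/(1+q)$ for $q\ne-1$ and $y_n=n$ for $q=-1$. The numbers $y_n$ are distinct, by admissibility. Since $\mathsf r_i$ has rank one, $\rho(b_i^n)$ is affine in $y_n$.

Choose $i_1,\dots,i_k$ so that the images of the braids $\xi=b_{i_1}^{n_1}\cdots b_{i_k}^{n_k}$, $n_j\in\mathbb Z$, span $\mathfrak A$. For $\mathsf x\ne0$, $\mathrm{Tr}(\mathsf x\rho(\xi))$ is then a nonzero polynomial in $y_{n_1},\dots,y_{n_k}$, affine in each variable.

Let $\mu$ be the law of $\xi$ when the $n_j$ are independent and uniform on $\{1,\dots,L\}$, with $L>k/\eta$. By the Schwartz–Zippel lemma, the polynomial vanishes with probability at most $k/L<\eta$. Since $\mu$ has finite support, compactness of the unit sphere of $\mathfrak A$ gives $c$. ∎

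## 3 Estimates for the eigenvalue process

### 3.1 Near collisions

Put $\widehat W(t):=W\bigl(\Lambda(t)/\sqrt{\max(t,1)}\bigr)$. We call $[0,1]$ and the intervals $[T,2T]$, $T\ge1$, *blocks*.

**Lemma 3.1.** *The supremum of $\widehat W$ over a block is bounded in $L^2$, uniformly over the blocks. For the blocks $[T,2T]$ this also holds when $M(0)$ is the null matrix.*

*Proof.* For $[T,2T]$, consider the BM $X(s)=T^{-1/2}M(Ts)$ on $[1,2]$. Its starting point is bounded. Hence the densities of $X(s)$, $1\le s\le3$, are dominated by a fixed multiple of a Gaussian density. The variable $X^*=\sup_{s\le3}\|X(s)\|$ has a Gaussian tail and bounds the eigenvalues.

*The smallest distance.* Let $Y(s)$ be the logarithm of the modulus of the discriminant $\prod_{j<k}(\lambda_j-\lambda_k)^2$ of $X(s)$. The discriminant is a nonzero polynomial in the entries. So $\mathbb E|Y(1)|\le C$, and $Y$ is a local martingale on $[1,2]$. It is bounded above by $Y^*=N^2\log(2+2X^*)$.

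Stop $Y$ when it first satisfies $Y\le-x$. Fatou's lemma gives
$$\mathbb E[Y(1)]\le-x\,\mathbb P\bigl(\inf_{[1,2]}Y\le-x\bigr)+\mathbb E[Y^*].$$
The probability here is thus at most $C/x$. Since $2\log(1/\delta_1)\le Y^*-Y$, the supremum of $\log\log(e+1/\delta_1)$ has an exponential tail.

*The second distance.* The zero set $\Sigma$ of $\delta_2$ consists of the matrices with at most $N-2$ distinct eigenvalues. A characteristic polynomial corresponds to finitely many conjugacy classes, each of complex dimension at most $N^2-N$. Hence $\Sigma$ is an algebraic cone of real codimension at least four. For $\epsilon\le1\le L$, its $\epsilon$-neighborhood in a ball of radius $L$ therefore has volume at most $CL^{2N^2}\epsilon^4$ [Won93].

After entering the $\epsilon$-neighborhood, $X$ stays in the $2\epsilon$-neighborhood for a time $\epsilon^2$ with probability bounded below. Comparing expected occupation times, we get
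$$\mathbb P\bigl(\inf_{[1,2]}\mathrm{dist}(X,\Sigma)\le\epsilon\bigr)\le CL^{2N^2}\epsilon^2+\mathbb P(X^*>L).$$
With $L=1+\log(1/\epsilon)$, this is $O(\epsilon)$.

The function $\delta_2$ is continuous, semialgebraic and homogeneous of degree one. The Łojasiewicz inequality gives $\delta_2(\mathsf m)\ge c\,\mathrm{dist}(\mathsf m,\Sigma)^k\|\mathsf m\|^{1-k}$ for some $k\ge1$. So the supremum of $\log R$ also has an exponential tail.

On $[0,1]$ the same arguments apply to $X=M$. Indeed $Y(0)$ is finite, and the densities of $M(s)$ are bounded near $\Sigma$, uniformly in $s$, because $M(0)\notin\Sigma$. ∎

The Borel–Cantelli lemma, applied to dyadic blocks, gives
$$\sup_{s\le t}\widehat W(s)=o\bigl((\log t)^{1/2+\varepsilon}\bigr)\quad\text{a.s., for every }\varepsilon>0. \tag{3.1}$$

### 3.2 Comparison of traces and norms

**Lemma 3.2.** *Let $\rho$ and $\mathfrak A$ be as in Section 2.3, and let $\mathsf e\in\mathfrak A$ be invertible. Then $\|\rho(\beta(t))\|/|\mathrm{Tr}(\mathsf e\rho(\beta(t)))|$ is bounded in probability as $t\to\infty$.*

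*Proof.* Fix $\eta>0$, and take $\mu$ and $c$ from Lemma 2.4. We find a piece of the path whose braid has law $\mu$.

Let $\mathcal B$ be a small closed ball about $\mathrm{diag}(1,\dots,N)$. Every braid is traced by a loop of matrices with simple spectrum based at the center of $\mathcal B$. For the generator $b_i$, exchange two diagonal entries by a half turn, and then conjugate along a path in $GL_N(\mathbb C)$ from $I$ to the permutation matrix.

Consider a Brownian bridge of unit duration with both endpoints in $\mathcal B$. By the support theorem, it traces any given braid with positive probability. This probability is lower semicontinuous in the endpoints. Hence the law of its braid is at least $c'\mu$, with $c'>0$ independent of the endpoints.

Condition on $\mathcal G=\sigma(M(2^n):n\ge0)$. The pieces of $M$ on $[0,1]$ and on the intervals $[2^n,2^{n+1}]$ are then independent bridges. Let $\xi_n$ be the braid traced on $[2^n,2^{n+1}]$, and $\pi_n$ its conditional law. Call $n$ *good* if $2^{-n/2}M(2^n)$ and $2^{-n/2}M(2^{n+1})$ lie in $\mathcal B$. The probability of this event is bounded below. The tail $\sigma$-field of BM is trivial, so a.s. infinitely many $n$ are good.

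Using extra independent randomness, mark each good $n$ with probability $c'\mu(\xi_n)/\pi_n(\xi_n)$. Given $\mathcal G$, the good indices are marked independently with probability $c'$. So the first marked index $\nu$ is a.s. finite. Given $\mathcal G$, $\nu$ and all the other pieces, $\xi_\nu$ has law $\mu$.

On $\{2^{\nu+1}\le t\}$, write $\beta(t)=\beta'\xi_\nu\beta''$ with $\beta'=\beta(2^\nu)$. Both $\beta'$ and $\beta''$ are determined by the conditioning. Apply Lemma 2.4 to $\mathsf x=\rho(\beta'')\,\mathsf e\,\rho(\beta')$. Outside an event of probability at most $\eta+\mathbb P(2^{\nu+1}>t)$,
$$|\mathrm{Tr}(\mathsf e\rho(\beta(t)))|\ge c\|\mathsf x\|\ge\frac{c\,\|\rho(\beta(t))\|}{\|\rho(\beta'\xi_\nu)\|\,\|(\mathsf e\rho(\beta'))^{-1}\|}.$$
The denominator is finite and does not depend on $t$. Since $\eta$ is arbitrary, the lemma follows. ∎

## 4 Proofs

### 4.1 Proof of Theorem 1.4

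Lift $\Lambda$ to the universal cover of $\mathcal C_N$ and apply Itô's formula with (1.1). Since $D-K$ is pluriharmonic, we obtain (1.6) with local martingales $\mathcal M^D$ and $\mathcal M^K$.

Write $\mathcal O/N=\sum_vvv^\dagger$. Then $dJ=\sum_v\partial_v\overline\partial_vD\,dt$ and $d\langle\mathcal M^D\rangle=2\sum_v|\partial_vD|^2dt$. By Lemma 2.1 (ii),
$$dJ\ge0,\qquad d\langle\mathcal M^D\rangle\le p\,dJ. \tag{4.1}$$

Fix a block $[t_0,t_1]$. Let $Y$ be the oscillation of $K(\Lambda)$ on it, and put $J^*=J(t_1)-J(t_0)$. By (1.5) and Lemmas 2.2 and 3.1, $\|Y\|_{L^2}\le C$ uniformly over the blocks.

Stop the processes so that the increments of $J$ and $\mathcal M^K$ on the block are bounded. The martingale property gives $\mathbb E\int_{t_0}^{t_1}(\mathcal M^K(t_1)-\mathcal M^K(s))\,dJ(s)=0$. Therefore
$$\begin{aligned}\mathbb E[(J^*)^2]&=2\,\mathbb E\int_{t_0}^{t_1}(J(t_1)-J(s))\,dJ(s)\\&=2\,\mathbb E\int_{t_0}^{t_1}\bigl(K(\Lambda(t_1))-K(\Lambda(s))\bigr)\,dJ(s)\le2\,\mathbb E[YJ^*].\end{aligned}$$
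Thus $\|J^*\|_{L^2}\le2\|Y\|_{L^2}$, and monotone convergence removes the stopping.

The oscillation of $\mathcal M^K$ on the block is at most $Y+J^*$. By (4.1), $\langle\mathcal M^D\rangle$ increases by at most $pJ^*$. So both processes are square-integrable martingales, with increments over blocks bounded in $L^2$. Orthogonality of the increments over dyadic blocks gives the second moments $O(\log(2+t))$.

For $T\ge1$, the same argument applies to $D(T,\cdot)$, whose compensator is $J-J(T)$. With Doob's inequality, it gives
$$\sup_{T\ge1}\ \Bigl\|\sup_{T\le t\le2T}D(T,t)\Bigr\|_{L^2}<\infty. \tag{4.2}$$
This argument remains valid when $M(0)$ is the null matrix and the weights are equal, in which case no labeling is needed. Then $M(t)$ has the law of $\sqrt t\,M(1)$, and (1.5) gives
$$\mathbb E[D(1,t)]=\mathbb E[K(\Lambda(t))]-\mathbb E[K(\Lambda(1))]=\chi(\alpha)\log t.$$
Dilations are isometries, so Brownian scaling yields (1.7). ∎

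### 4.2 Proof of Theorem 1.3

The matrix $\mathsf B_\alpha(t)$ differs from the transport along the eigenvalue path by the transports along $\gamma_{\Lambda(0)}$ and $\gamma_{\Lambda(t)}$, and by finitely many fixed changes of basis. Lemmas 2.1 (i) and 2.3 give
$$|\log\mathcal N(\mathsf B_\alpha(t))-D(0,t)|\le C\widehat W(t).$$
For $t\ge1$, (1.5) and Lemma 2.2 give $|K(\Lambda(t))-\chi(\alpha)\log t|\le C\widehat W(t)$. Subtracting the two equations in (1.6), we obtain
$$\bigl|r(t)-\bigl(\mathcal M^D(t)-\mathcal M^K(t)\bigr)\bigr|\le C\widehat W(t).$$
The two moment bounds follow from Theorem 1.4 and Lemma 3.1.

By Doob's inequality, the probability that $|\mathcal M^D-\mathcal M^K|$ exceeds $2^{n(1+\varepsilon)/2}$ before time $\exp(2^n)$ is $O(2^{-n\varepsilon})$. The Borel–Cantelli lemma and (3.1) give the almost sure bound. ∎

### 4.3 Proof of Theorem 1.5

(i) Let $\rho$ be the action of $\mathrm{Bur}_q$ on the exterior algebra, and let $\mathsf e$ act as $(-1)^k$ in degree $k$. Then
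$$\mathrm{Tr}(\mathsf e\rho(\beta))=\det(I-\mathrm{Bur}_q(\beta)),\qquad\|\rho(\beta)\|=\mathcal N(\mathrm{Bur}_q(\beta)).$$
The full twist has Burau matrix $q^NI$, so it acts as $q^{Nk}$ in degree $k$. For admissible $a$, $q^{Nk}=q^{Nk'}$ implies $k\equiv k'\pmod 2$. Hence $\mathsf e$ is a polynomial in the image of the full twist, and $\mathsf e\in\mathfrak A$.

Now (1.8), Lemma 3.2 and Theorem 1.3 prove the first assertion. For $N=2g+1$ we have $\chi_N(1/2)=g^2/4=(N-1)^2/16$.

(ii) Let $\mathfrak m_a(t)$ be the integral over $\theta$ in the definition of $\mathfrak m(t)$. By Jensen's formula, it is the sum of $\log^+|\zeta|$ over the eigenvalues $\zeta$ of $\mathsf b=\mathrm{Bur}_q(\beta(t))$. In particular $\mathfrak m_a=\mathfrak m_{1-a}\ge0$, and
$$\log|\det(I-\mathsf b)|-(N-1)\log2\le\mathfrak m_a(t)\le\log\mathcal N(\mathsf b). \tag{4.3}$$
By (i) and Theorem 1.3, $\mathfrak m_a(t)/\log t\to\chi_N(a)$ in probability for each irrational $a<1/2$. Bounded convergence gives
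$$\int_0^{1/2}\mathbb E\Bigl[\Bigl(\chi_N(a)-\frac{\mathfrak m_a(t)}{\log t}\Bigr)_+\Bigr]da\longrightarrow0. \tag{4.4}$$

The upper bound in (4.3) holds for any Hermitian norm, in particular for the Hodge norm. Lemmas 2.1 (i), 2.3 and 3.1 therefore give $\mathbb E[\mathfrak m_a(t)]\le\mathbb E[D(0,t)]+C$, with $C$ independent of $a$. By (1.5), (1.6) and the uniform bound in Lemma 2.2,
$$\mathbb E[\mathfrak m_a(t)]\le\chi_N(a)\log t+C+C\log\frac1{Na-\lfloor Na\rfloor},\qquad t\ge1,$$
for $a\le1/2$ with $Na\notin\mathbb Z$. The last term is integrable in $a$.

Together with (4.4), this proves $\mathfrak m_a(t)/\log t\to\chi_N(a)$ in $L^1(da\otimes\mathbb P)$. Finally,
$$2\int_0^{1/2}\chi_N(a)\,da=\frac1{8N}\sum_{n\ge1}(N-2n)_+^2=\frac1{8N}\binom N3=\frac{(N-1)(N-2)}{48}.\qquad∎$$

### 4.4 Proof of Theorem 1.6

We bound the top Lyapunov exponent by means of one holomorphic section, following the idea of [EKMZ18]. Take equal irrational weights $a\in(1/N,1/2)$. Let $\sigma(s,t)$ be the logarithm of the Hodge norm of the transport from time $s$ to time $t$.

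First let $M(0)$ be the null matrix. The array $\sigma(2^k,2^n)$ is subadditive. It is stationary and ergodic under Brownian scaling, and it is integrable by (4.2). Kingman's theorem and (4.2) give a constant $\gamma$ such that $\sigma(1,t)/\log t\to\gamma$ a.s. and in $L^1$.

Transport $\omega_1(\Lambda(t))$ back to time $1$, and let $U(t)$ be the logarithm of its Hodge norm there. The logarithm of the norm of a nonvanishing holomorphic vector is plurisubharmonic, so $U$ is a local submartingale. In its own fiber, $\omega_1$ has norm $e^{-K_1}$. Hence
$$U(t)\le\sigma(1,t)-K_1(\Lambda(t)),$$
with equality at $t=1$. The right side has an integrable supremum on bounded intervals. Fatou's lemma gives $\mathbb E[U(t)]\ge\mathbb E[U(1)]$, and therefore
$$\mathbb E[\sigma(1,t)]\ge\mathbb E[K_1(\Lambda(t))]-\mathbb E[K_1(\Lambda(1))]=\tfrac12(Na-1)\log t.$$
Thus $\gamma\ge(Na-1)/2$.

For any $M(0)$, the law of $(M(t))_{t\ge1}$ is equivalent to its law for the null initial matrix. So the almost sure limit is the same. By Lemma 2.3 and (3.1), $\log\|\mathrm{Bur}_q(\beta(t))\|/\log t\to\gamma$ a.s.

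The spectral radius of $\mathrm{Bur}_q(\beta(t))$ is at least the modulus of its trace divided by $N-1$. By Lemma 3.2 with $\mathsf e=I$, it is $t^{\gamma+o(1)}$ in probability. The theorem of Fried and Kolev states that $\mathrm{ent}(\beta)$ is at least the logarithm of this spectral radius whenever $|q|=1$ [Fri86, Kol89]. Letting $a\uparrow1/2$ proves the lower bound.

For $N=3$, it is classical that this entropy estimate is an equality at $q=-1$ (see [BB07]). Theorem 1.3 with $\chi_3(1/2)=1/4$ then gives the matching upper bound. ∎

### 4.5 Proof of Proposition 1.2

We follow the method of [PY86]. For a pair $e=\{j,k\}$, let $X_e+i\theta_e$ be the increment of $\log(\Lambda_j-\Lambda_k)$. By (1.1), it equals $\zeta_e(\tau_e(t))$ for a planar BM $\zeta_e$ and a clock $\tau_e$. Put $n=\frac12\log t$. Let $H_e(x)$ be the hitting time of $x$ by $\mathrm{Re}\,\zeta_e$.

By (3.1), a.s. and uniformly in $s\le t$, we have $X_e(s)\le\frac12\log^+s+o(n)$. We also have $X_e(s)\ge\frac12\log^+s-o(n)$ unless $e$ is the unique closest pair at time $s$. Moreover, $X_e(t)-n$ is bounded in probability by Lemma 3.1. Hence $\max_{s\le t}X_e(s)/n\to1$ in probability, and
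$$n^{-2}\bigl(\tau_e(t)-H_e(n)\bigr)\longrightarrow0\quad\text{in probability.} \tag{4.5}$$

When $e$ is not the unique closest pair, $X_e$ is within $o(n)$ of its running maximum. Consider the time spent by $\mathrm{Re}\,\zeta_e$ within $\eta n$ of its running maximum before $H_e(2n)$, divided by $n^2$. Its law does not depend on $n$, and it tends to zero as $\eta\to0$. So the part of $\tau_e(t)$ accumulated while $e$ is not the unique closest pair is $o(n^2)$ in probability.

For $e\ne e'$, at each time at least one of the two pairs is of this kind. By the Kunita–Watanabe inequality and (4.5), the cross-variations between $(X_e,\theta_e)$ and $(X_{e'},\theta_{e'})$ have total variation $o(n^2)$ on $[0,t]$, in probability.

The same holds on $[0,t^c]$ for each fixed $c$. Taking $c$ large in (4.5), it holds up to the time at which any given clock reaches $un^2$, for each fixed $u$. This is the hypothesis of the asymptotic Knight theorem [RY99, Chap. XIII, Sect. 2]. Its conclusion is that the processes $n^{-1}\zeta_e(n^2\,\cdot)$ converge jointly to independent planar BMs.

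Since $n^{-1}\mathrm{Im}\,\zeta_e(H_e(n))$ is standard Cauchy, (4.5) completes the proof. ∎

## 5 Future Problems

(1) Theorem 1.3 excludes integer total weight, for which the Burau representation is reducible. In particular, we have not treated the link determinant for even $N$. Formula (1.3) suggests the exponent $N(N-2)/16$.

(2) For $N\ge4$, Theorem 1.6 is only a lower bound. Is the entropy rate of order $N$? Does it distinguish eigenvalues from independent particles?

(3) The elliptic process of [Yab20] interpolates between the present process and the Dyson BM, whose braid is trivial. Its eigenvalues are no longer conformal martingales, and neither are the particles of the planar Coulomb gas dynamics. How do the exponents change in these two models?

## References

[BB07] G. Band, P. Boyland, The Burau estimate for the entropy of a braid, *Algebr. Geom. Topol.* 7 (2007).

[BCH24] P. Bourgade, G. Cipolloni, J. Huang, Fluctuations for non-Hermitian dynamics, arXiv:2409.02902.

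[BD20] P. Bourgade, G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, *Probab. Theory Relat. Fields* 177 (2020).

[DD19] J. Daniel, B. Deroin, Lyapunov exponents of the Brownian motion on a Kähler manifold, *Math. Res. Lett.* 26 (2019).

[DM86] P. Deligne, G. D. Mostow, Monodromy of hypergeometric functions and non-lattice integral monodromy, *Publ. Math. IHÉS* 63 (1986).

[DT24] N. M. Dunfield, G. Tiozzo, Roots of Alexander polynomials of random positive 3-braids, arXiv:2402.06771.

[Dys62] F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, *J. Math. Phys.* 3 (1962).

[EKY23] S. Esaki, M. Katori, S. Yabuoku, Eigenvalues, eigenvector-overlaps, and regularized Fuglede–Kadison determinant of the non-Hermitian matrix-valued Brownian motion, arXiv:2306.00300.

[EKMZ18] A. Eskin, M. Kontsevich, M. Möller, A. Zorich, Lower bounds for Lyapunov exponents of flat bundles on curves, *Geom. Topol.* 22 (2018).

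[EKZ11] A. Eskin, M. Kontsevich, A. Zorich, Lyapunov spectrum of square-tiled cyclic covers, *J. Mod. Dyn.* 5 (2011).

[Fmk96] E. Formanek, Braid group representations of low degree, *Proc. London Math. Soc.* 73 (1996).

[Fni02] G. Forni, Deviation of ergodic averages for area-preserving flows on surfaces of higher genus, *Ann. of Math.* 155 (2002).

[Fri86] D. Fried, Entropy and twisted cohomology, *Topology* 25 (1986).

[GW18] J. Grela, P. Warchoł, Full Dysonian dynamics of the complex Ginibre ensemble, *J. Phys. A* 51 (2018).

[GSZ18] T. Grøsfjeld, B. Shapiro, K. Zarembo, Level crossing in random matrices. II, arXiv:1806.08732.

[KM16] A. Kappes, M. Möller, Lyapunov spectrum of ball quotients with an application to commensurability questions, *Duke Math. J.* 165 (2016).

[KT08] C. Kassel, V. Turaev, *Braid Groups*, Springer, 2008.

[Kol89] B. Kolev, Entropie topologique et représentation de Burau, *C. R. Acad. Sci. Paris* 309 (1989); English version arXiv:math/0304105.

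[Kon97] M. Kontsevich, Lyapunov exponents and Hodge theory, in *The Mathematical Beauty of Physics*, World Scientific, 1997.

[McM13] C. T. McMullen, Braid groups and Hodge theory, *Math. Ann.* 355 (2013).

[Mor99] H. R. Morton, The multivariable Alexander polynomial for a closed braid, *Contemp. Math.* 233 (1999).

[NV05] S. Nechaev, R. Voituriez, Conformal geometry and invariants of 3-strand Brownian braids, arXiv:hep-th/0407008.

[PY86] J. Pitman, M. Yor, Asymptotic laws of planar Brownian motion, *Ann. Probab.* 14 (1986).

[RY99] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[Won93] R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.* 159 (1993).

[Yab20] S. Yabuoku, Eigenvalue processes of elliptic Ginibre ensemble and their overlaps, arXiv:2004.05872.
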